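# Second-Order Retractions and the Sharp Step-Size Threshold for Averaged Stochastic Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the retraction affects inference for averaged Riemannian stochastic gradient descent (RSGD) with step sizes of order $n^{-\alpha}$. Existing theory requires $\alpha>1/2$, and for general smooth objectives the limiting normal law is accurate only to order $n^{-1/4}$. We show that both limits depend on the retraction. For streaming principal component analysis on a Grassmann manifold of dimension at least two, there are exactly two cases. With second-order retractions, the average is asymptotically normal for all $\alpha>1/4$, and $\alpha=1/2$ gives the Berry–Esseen rate $n^{-1/2+o(1)}$. With any other retractions, the worst-case threshold is $1/2$ and the best rate is $n^{-1/4}$. Curvature prevents every choice of retractions from passing $1/4$. These results follow from matching upper and lower bounds on general manifolds. We also extend online batch-means covariance estimation to the new range of step sizes.

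## 1 Introduction

We consider the estimation of a nondegenerate local minimizer $x_\star$ of
$$\min_{x\in\mathcal M}F(x):=\mathbb E f(x,\xi)$$
on a Riemannian manifold $\mathcal M$. Given independent copies $\xi_n$ of $\xi$ and step sizes $\gamma_n=\gamma n^{-\alpha}$, averaged RSGD computes
$$x_n=R_{x_{n-1}}\big(-\gamma_n\operatorname{grad}f(x_{n-1},\xi_n)\big),\qquad \tilde x_n=\bar R_{\tilde x_{n-1}}\big(n^{-1}\bar R^{-1}_{\tilde x_{n-1}}(x_n)\big).\tag{1}$$
The retractions $R$ and $\bar R$ are usually equal. We let them differ because this strengthens our negative results.

In Euclidean space, Ruppert (1988) and Polyak and Juditsky (1992) proved that the average is asymptotically normal for $\alpha\in(1/2,1)$. Two effects control the accuracy of this limit. Nonlinearity of the gradient shifts the standardized average by order $n^{1/2-\alpha}$, and dependence between iterates inflates its variance by order $n^{\alpha-1}$. The first effect forces $\alpha>1/2$. Together they limit the accuracy to $n^{-1/4}$ (Sheshukova et al., 2026; Zhang and Xie, 2026).

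On manifolds, Tripuraneni et al. (2018) proved
$$\sqrt n\,\bar R_{x_\star}^{-1}(\tilde x_n)\xrightarrow{\rm d}\mathcal N(0,\Sigma),\qquad \Sigma=A^{-1}SA^{-1},\tag{2}$$
where $A$ is the Hessian and $S$ is the gradient-noise covariance at $x_\star$. Guan, Jiang and Na (2026) constructed online estimators of $\Sigma$ and applied them to streaming principal component analysis (PCA). Both papers keep the Euclidean condition $\alpha>1/2$, and both assume a second-order retraction in order to control remainders. We ask whether these two assumptions are related:

*Does the retraction determine which step sizes are valid for inference, and how far can the best retraction go?*

For streaming PCA on the Grassmann manifold $G_{p,k}$ with $p\ge3$, the answer is as follows. Each entry is a worst case over data distributions.

| Retractions | (2) holds exactly for | Best Berry–Esseen rate | Attained at |
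|---|---|---|---|
| Both second order | $\alpha>1/4$ | $n^{-1/2+o(1)}$ | $\alpha=1/2$ |
| Any other pair | $\alpha>1/2$ | $n^{-1/4+o(1)}$ | $\alpha=3/4$ |

In particular, for the polar retraction used by Guan et al. (2026), the best exponent is one that the existing theory excludes.

**Main contributions.** First, on a general manifold, we give a condition on the retractions that reduces the bias from order $\gamma_n$ to order $\gamma_n^2$. We determine the Berry–Esseen exponent with and without this condition (Theorem 3.1). Second, we prove the classification above (Theorem 4.3). The barrier at $1/4$ comes from curvature, and on the flat manifold $G_{2,1}$ a suitable pair works for every $\alpha\in(0,1)$. Third, we obtain confidence intervals with coverage error $n^{-1/2+o(1)}$. We also show that the estimators of Guan et al. (2026) remain consistent for $\alpha>1/4$ and attain the rate $n^{-1/6}$ at $\alpha=1/3$, whereas their guarantee approaches $n^{-1/8}$.

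### 1.1 Related work

**Normal approximation for stochastic approximation.** Shao and Zhang (2022) proved Berry–Esseen bounds for averaged SGD relative to a finite-sample covariance. For the limiting covariance, Sheshukova et al. (2026) obtained the rate $n^{-1/4}$ and showed that the term $n^{\alpha-1}$ is necessary. Zhang and Xie (2026) gave examples showing that both error terms are sharp in Wasserstein distance. Linear recursions have no nonlinear bias, and Polyak and Juditsky (1992) already allowed $\alpha\in(0,1)$ for them; see Butyrin et al. (2026) for sharp approximation results in the linear case. Our martingale argument adapts the method of Bolthausen (1982) to random conditional variances.

**Riemannian optimization and streaming PCA.** The closest work on bias is the constant-step expansion of Dieuleveut et al. (2020) and its Riemannian counterpart for exponential steps (Durmus et al., 2021). Gess et al. (2024) use second-order retractions in diffusion approximations, and Chang et al. (2026) develop self-normalized inference for RSGD. Tripuraneni et al. (2018) observed experimentally that averaging with large steps can succeed for PCA, and that constant steps can fail. Pham et al. (2026) bound the error of averaged Oja iterates for $\alpha\in(1/2,1)$. Kumar et al. (2025) and Xu and Li (2026) give Gaussian approximations for the last Oja iterate. These last three papers track the dimension, which we keep fixed.

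### 1.2 Paper organization

Section 2 states the assumptions, and Section 3 gives the general theorem. Section 4 treats confidence intervals and PCA. Section 5 lists open questions. Proofs appear in Appendices A–F.

### 1.3 Notation

We abbreviate $z^{\otimes l}$ to $z^l$, identify matrices with 2-tensors, and write $\operatorname{Sym}$ for symmetrization. We use $|\cdot|$ for vector and tensor norms and $\|\cdot\|$ for operator norms. The symbol $\mathbb E_n$ denotes conditional expectation given $\xi_1,\dots,\xi_n$.

We write $X_n=O_*(a_n)$ if $(\mathbb E|X_n|^q)^{1/q}\le C_qa_n$ for every $q<\infty$, uniformly in auxiliary indices. Conditional expectation preserves such bounds. Events indexed by $n$ are *negligible* if their probabilities are $O(n^{-q})$ for every $q$. Constants may depend on the model, the retractions, $\gamma$ and $\alpha$.

## 2 Problem formulation and preliminaries

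A retraction is a smooth map $(x,v)\mapsto R_x(v)$, defined near the zero section of $T\mathcal M$, with $R_x(0)=x$ and $DR_x(0)=I$. It is *second order* if every curve $t\mapsto R_x(tv)$ has zero covariant acceleration at $t=0$ (Boumal, 2023). Throughout, $\alpha\in(0,1)$, and $\tilde x_0=x_0$ is deterministic. We work in the chart of the averaging retraction:
$$\phi:=\bar R_{x_\star},\qquad z_n:=\phi^{-1}(x_n),\qquad m_n:=\phi^{-1}(\tilde x_n).$$

**Assumption 2.1 (Loss and noise).** On a neighborhood of $x_\star$, the function $f(\cdot,\xi)$ is smooth, and each of its derivatives is bounded by a random variable with all moments finite. Moreover, $\operatorname{grad}F(x_\star)=0$, and both $A=\operatorname{Hess}F(x_\star)$ and $S=\mathbb E[\operatorname{grad}f(x_\star,\xi)^{\otimes2}]$ are positive definite.

**Assumption 2.2 (Stability).** There is a compact set $\mathcal X\ni x_\star$ with the following properties.

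(a) The inverse $\bar R_x^{-1}(y)$ is defined and smooth near $\mathcal X\times\mathcal X$. For $x,y\in\mathcal X$, the curve $\bar R_x(t\bar R_x^{-1}(y))$, $t\in[0,1]$, stays in $\mathcal X$, and $|\phi^{-1}|^2$ is convex along it.

(b) The iterates are adapted, lie in $\mathcal X$, and satisfy $z_n=O_*(\gamma_n^{1/2})$. The first recursion in (1) holds outside a negligible event.

These are the conditions of Guan et al. (2026) in form, with more smoothness and moments but without the second-order requirement. A warm start and a restart rule guarantee Assumption 2.2, even for unbounded data.

**Lemma 2.3.** *Under Assumption 2.1, let $\delta$ be sufficiently small, let $d(x_0,x_\star)\le\delta$, and let $\mathcal X$ be the closed ball of radius $4\delta$ about $x_0$. Set $x_n=x_0$ whenever the gradient step is longer than $\delta$ or leaves $\mathcal X$. Then Assumption 2.2 holds for every $\gamma>0$ and $\alpha\in(0,1)$.*

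## 3 Normal approximation on Riemannian manifolds

### 3.1 Bias coefficients

In the chart $\phi$, the descent direction and the step retraction are
$$G(z,\xi):=-D\phi(z)^{-1}\operatorname{grad}f(\phi(z),\xi),\qquad \Psi(z,v):=\phi^{-1}\big(R_{\phi(z)}(D\phi(z)v)\big).$$
Put $\zeta=G(0,\xi)$ and $\kappa=\mathbb E\zeta^3$. Define Taylor coefficients by
$$\begin{aligned}
\mathbb EG(z,\xi)&=-Az+V_2[z^2]+V_3[z^3]+V_4[z^4]+O(|z|^5),\\
\mathbb E[G(z,\xi)^2]&=S+S'[z]+O(|z|^2),\\
\Psi(z,v)&=z+v+P_0[v^2]+P_1[z\otimes v^2]+P_2[z^2\otimes v^2]+K[v^3]\\
&\qquad+O(|z|^3|v|^2+|z||v|^3+|v|^4).
\end{aligned}\tag{3}$$
We call $(R,\bar R)$ **balanced** for $F$ if $V_2=0$ and $P_0=0$. The second condition is automatic when $R=\bar R$. The first says that $\phi$ linearizes the gradient field to second order, as in Poincaré's normal form (Arnold, 1988).

If both retractions are second order, then $P_0=0$ and $\phi$ agrees with normal coordinates up to $O(|z|^3)$. Such a pair is therefore balanced exactly when $D^3(F\circ\operatorname{Exp}_{x_\star})(0)=0$. This holds for PCA. It also holds for linear objectives on spheres and rotation groups, where $F\circ\operatorname{Exp}_{x_\star}$ is even.

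Let $A_l=\sum I\otimes\cdots\otimes A\otimes\cdots\otimes I$ be the positive definite operator induced by $A$ on $l$-tensors. Set
$$M_2=A_2^{-1}S,\quad \Theta=(I\otimes S')M_2,\quad M_3=A_3^{-1}(\kappa+3\operatorname{Sym}\Theta),\quad M_4=6A_4^{-1}\operatorname{Sym}(M_2\otimes S).$$
The bias coefficients are
$$\begin{aligned}
b_1&=A^{-1}\big(V_2[M_2]+P_0[S]\big),\\
b_2&=A^{-1}\big(V_3[M_3]+P_1[\Theta]+K[\kappa]+V_4[M_4]+P_2[M_2\otimes S]\big).
\end{aligned}\tag{4}$$
We use $b_2$ only for balanced pairs, for which $b_1=0$.

### 3.2 Convergence rates

Let $h$ be a smooth function with $u:=\operatorname{grad}h(x_\star)\ne0$. Put $\sigma^2=\langle u,\Sigma u\rangle$ and
$$\rho_n(h):=\sup_{t\in\mathbb R}\Big|\mathbb P\big\{\sqrt n\,(h(\tilde x_n)-h(x_\star))\le\sigma t\big\}-\Phi(t)\Big|,$$
where $\Phi$ is the standard normal distribution function.

**Theorem 3.1 (Threshold and Berry–Esseen exponent).** *Suppose Assumptions 2.1–2.2 hold. Let $r=1$, or let $r=2$ and suppose that the pair is balanced.*

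*(a) If $\alpha>1/(2r)$, then (2) holds, and for every $\epsilon>0$,*
$$\rho_n(h)\lesssim n^\epsilon\big(n^{1/2-r\alpha}+n^{\alpha-1}\big).$$

*(b) Suppose $\langle u,b_r\rangle\ne0$. If $\alpha\le1/(2r)$, then $\liminf_n\rho_n(h)>0$ and (2) fails. If $\alpha>1/(2r)$, then*
$$\rho_n(h)=n^{-\min\{r\alpha-1/2,\;1-\alpha\}+o(1)}.$$

The exponent is largest at $\alpha=3/(2r+2)$. Its value there is $1/4$ for $r=1$ and $1/2$ for $r=2$.

### 3.3 Proof strategy

Write the iterates in the chart as
$$z_n=(I-\gamma_nA)z_{n-1}+\gamma_n(\varepsilon_n+N_n),\tag{5}$$
where $\varepsilon_n$ is a martingale difference and $N_n$ is predictable. Define
$$Y_j^i=\prod_{l=j+1}^i(I-\gamma_lA),\qquad W_{j,n}=\gamma_j\sum_{i=j}^nY_j^i,\qquad s_n=\sum_{j=1}^n\gamma_j^r,$$
$$Z_n=n\big(h(\tilde x_n)-h(x_\star)\big),\qquad U_n=\sum_{j=1}^n\langle W_{j,n}u,\varepsilon_j\rangle.$$

**Proposition 3.2.** *In the setting of Theorem 3.1, for every $\alpha\in(0,1)$,*
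$$Z_n=U_n+O_*(s_n),\qquad \mathbb EZ_n=\langle u,b_r\rangle s_n+o(s_n)+O(1).$$

Two steps need more than the usual linearization. First, balance gives only $N_n=O_*(\gamma_n^{3/2})$, which would lead to the threshold $1/3$. We reach $1/4$ because $z_n^3$ obeys its own stable recursion, so the cubic terms cancel over time.

Second, the quadratic variation of $U_n$ is random, and general martingale bounds would lose the rate $n^{-1/2}$. We therefore carry a linear prediction of the remaining variance through a Lindeberg argument (Lemma D.1). The lower bounds follow from the first two moments of $Z_n$.

## 4 Online statistical inference on manifolds

### 4.1 Confidence intervals

We first apply Theorem 3.1 to the parallel-run interval of Zhu et al. (2024).

**Corollary 4.1.** *Suppose Assumptions 2.1–2.2 hold, the pair is balanced, and $\alpha=1/2$. Fix $J\ge2$, and form the Student $t$-interval for $h(x_\star)$ from the values $h(\tilde x_n)$ of $J$ independent runs. Its coverage error is $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

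For a single run, we recall the estimators of Guan et al. (2026), which extend those of Zhu et al. (2023). Blocks start at time $1$ and at times $\lfloor ci^\beta\rfloor$, $i\ge2$, where $c\ge1$ and $\beta=2/(1-\alpha)$. Let $t_j$ be the last start not exceeding $j$, and put $\ell_j=j-t_j+1$. Let $c_j$ be the recursive $\bar R$-average of $x_{t_j},\dots,x_j$. With $\eta_i=i^{-1}\bar R^{-1}_{\tilde x_{i-1}}(x_i)$, set
$$d_{j,j}=\bar R^{-1}_{\tilde x_j}(c_j),\qquad d_{j,i}=D\bar R_{\tilde x_{i-1}}(\eta_i)[d_{j,i-1}-\eta_i],\qquad \tilde\Sigma_n=\frac{\sum_{j\in E_n}\ell_j^2d_{j,n}^{\otimes2}}{\sum_{j\in E_n}\ell_j}.$$
The overlapping estimator takes $E_n=\{1,\dots,n\}$. For the non-overlapping estimator, $E_n$ consists of $n$ and the ends of completed blocks. Let $\Gamma_n$ be parallel transport from $x_\star$ to $\tilde x_n$ along the retraction curve.

**Proposition 4.2.** *Suppose Assumptions 2.1–2.2 hold, the pair is balanced, $\bar R$ is second order, and $\alpha>1/4$. Then both estimators satisfy*
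$$\mathbb E\|\Gamma_n^{-1}\tilde\Sigma_n\Gamma_n-\Sigma\|\lesssim n^{-\nu},\qquad \nu=\tfrac14\min\{1-\alpha,\,5\alpha-1\}.$$
*Consequently, the normal intervals for $h(x_\star)$ based on $\tilde\Sigma_n$ have asymptotically correct coverage.*

We do not claim that this covariance rate is optimal.

### 4.2 Streaming principal component analysis

We observe independent copies of a positive semidefinite $p\times p$ matrix $\mathsf H$, for example $\mathsf H=\xi\xi^\top$. The loss at the span of an orthonormal $X\in\mathbb R^{p\times k}$ is $-\frac12\operatorname{tr}(X^\top\mathsf HX)$. We call the law of $\mathsf H$ *admissible* if all moments are finite, $H=\mathbb E\mathsf H$ has an eigengap $\lambda_k>\lambda_{k+1}$, and $S\succ0$. Assumption 2.1 then holds at the leading subspace $x_\star$. The next theorem applies to any run satisfying Assumption 2.2, such as that of Lemma 2.3.

**Theorem 4.3 (Classification of retractions).** *Let $R$ and $\bar R$ be retractions on $G_{p,k}$.*

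*(a) If both are second order, the pair is balanced for every admissible law. Hence (2) holds for all $\alpha>1/4$, and $\rho_n(h)\le n^{-1/2+o(1)}$ at $\alpha=1/2$.*

*(b) If both are second order and $p\ge3$, some admissible law of the form $\mathsf H=\xi\xi^\top$ has $b_2\neq0$. For this law, (2) fails for all $\alpha\le1/4$.*

*(c) If either is not second order and $p\ge3$, some admissible law has $b_1\ne0$. For this law, (2) fails for all $\alpha\le1/2$, and some $h$ satisfies $\rho_n(h)\ge n^{-1/4-o(1)}$ for all $\alpha$.*

*(d) On the circle $G_{2,1}$, take $R_\theta(v)=\theta+v$ and $\bar R_\theta(v)=\theta+\frac12\arcsin2v$. Then (2) holds for every admissible law and every $\alpha\in(0,1)$.*

The obstruction in (b) is curvature. For second-order retractions, Appendix F gives
$$P_1[z\otimes v^2]=T[z,v,v]-\tfrac13\big(vv^\top z+zv^\top v-2vz^\top v\big),$$
where $T$ is a totally symmetric trilinear map. The expression in parentheses is the curvature tensor of $G_{p,k}$, and the choice of retractions affects only $T$. We perturb the data so that $\Theta$ changes while $\operatorname{Sym}\Theta$ does not. The resulting change in $b_2$ is the same for every second-order pair.

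## 5 Conclusion and future directions

For streaming PCA, the second-order condition determines both the valid step sizes and the accuracy of the normal limit. Curvature rules out any further gain from the retractions.

Our results are local and concern fixed dimension, and the rates are for scalar functions of the estimate. Natural extensions are rates over convex sets and explicit dependence on $p$ and the eigengap. Oja's update also needs separate treatment. It differs from (1) by a term of order $\gamma_n^2$, which is exactly the order that enters $b_1$.

## Appendix A. Technical lemmas

We use two facts repeatedly. By Burkholder's inequality, martingale differences of sizes $O_*(a_j)$ have sum $O_*((\sum a_j^2)^{1/2})$. By Hölder's inequality, a variable of polynomial size in $O_*$ that vanishes outside a negligible event is $O_*(n^{-q})$ for all $q$. Such events can therefore be ignored in Taylor expansions. We put $\gamma_0=\gamma_1$.

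**Lemma A.1.** *The following hold for $A$, and for any symmetric positive definite operator in its place.*

*(i) The quantities $\|Y_j^i\|$ and $\sum_{j\le i}\gamma_j\|Y_j^i\|$ are uniformly bounded. For $a\in\{0,1\}$, we have $\sum_{i\ge j}(i-j+1)^a\|Y_j^i\|\lesssim\gamma_j^{-1-a}$.*

*(ii) Let $y_n=(I-\gamma_nB_n)y_{n-1}+\gamma_nc_n$ with $B_n\to A$, and let $s\in\mathbb R$. If $c_n=O(\gamma_n^s)$, then $y_n=O(\gamma_n^s)$. If $\gamma_n^{-s}c_n\to c$, then $\gamma_n^{-s}y_n\to A^{-1}c$.*

*Proof.* With $\lambda=\lambda_{\min}(A)$, we have $\|Y_j^i\|\le C\exp(-\lambda\sum_{l=j+1}^i\gamma_l)$. This gives the first bound, and the second follows by telescoping. The sum in the exponent is at least $\gamma_j(i-j)/2$ for $i\le2j$, and at least $\gamma i^{1-\alpha}/2$ for $i>2j$. Summing over the two ranges completes (i).

For (ii), note that $(\gamma_{n-1}/\gamma_n)^s=1+o(\gamma_n)$. Hence $\gamma_n^{-s}y_n$ obeys a recursion of the same form, and we may take $s=0$. For large $n$,
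$$|y_n|\le(1-\lambda\gamma_n/2)|y_{n-1}|+\gamma_n|c_n|,$$
so $\limsup|y_n|\le2\lambda^{-1}\limsup|c_n|$. Apply this bound to $y_n$ and to $y_n-A^{-1}c$. ∎

**Lemma A.2.** *We have $AW_{j,n}=I-Y_j^{n+1}+O(j^{\alpha-1})$ uniformly in $n\ge j$. Moreover,*
$$\tau_n^2:=\sum_{j=1}^n\langle W_{j,n}u,SW_{j,n}u\rangle=n\sigma^2+\gamma_n^{-1}\big(\langle A^{-1}u,M_2A^{-1}u\rangle+o(1)\big),$$
*and $M_2$ is positive definite.*

*Proof.* Telescoping gives $\sum_{i=j}^n\gamma_{i+1}AY_j^i=I-Y_j^{n+1}$. Since $0\le\gamma_j-\gamma_{i+1}\le\gamma_j(i+1-j)/j$, Lemma A.1(i) proves the first claim.

Put $\Omega_j=AW_{j,n}-I$. The identity $\sum_{j=1}^i\gamma_jAY_j^i=I-Y_0^i$ gives $\sum_j\Omega_j=O(1)$. Therefore
$$\sum_jAW_{j,n}SW_{j,n}A=nS+\sum_j\Omega_jS\Omega_j+O(1).$$
The matrices $y_n=\sum_{j=1}^nY_j^nSY_j^n$ satisfy $y_n=(I-\gamma_nA)y_{n-1}(I-\gamma_nA)+S$. Lemma A.1(ii) with $s=-1$ gives $\gamma_ny_n\to M_2$. Since $\sum_{j\le n}j^{2\alpha-2}=o(\gamma_n^{-1})$, Cauchy–Schwarz yields $\gamma_n\sum_j\Omega_jS\Omega_j\to M_2$. Finally, $M_2=\int_0^\infty e^{-tA}Se^{-tA}\,dt\succ0$. ∎

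## Appendix B. Manifold lemmas

*Proof of Lemma 2.3.* Let $x\in\mathcal X$ and $|v|=O(\delta)$. Along $t\mapsto\bar R_x(tv)$, both $d(x_0,\cdot)^2$ and $|\phi^{-1}|^2$ have second derivative $(2+O(\delta))|v|^2$. This proves Assumption 2.2(a) for small $\delta$. We may also assume that $\langle z,\mathbb EG(z,\xi)\rangle\le-\lambda|z|^2/2$ on $\phi^{-1}(\mathcal X)$, where $\lambda=\lambda_{\min}(A)$.

A step longer than $\delta$ has conditional probability $O(\gamma_n^q)$ for every $q$. Any other step proposes the point $z+\gamma_nG+O(\gamma_n^2|G|^2)$, where $z=z_{n-1}$. If this proposal leaves $\mathcal X$, it is more than $3\delta$ from $x_\star$, so replacing it by $z_0$ reduces its norm. Expanding the $2q$-th power gives
$$\mathbb E_{n-1}|z_n|^{2q}\le(1-q\lambda\gamma_n)|z|^{2q}+C_q\big(\gamma_n^2|z|^{2q-2}+\gamma_n^{2q}\big).$$
Induction on $q$ and comparison with Lemma A.1(ii) give $\mathbb E|z_n|^{2q}=O(\gamma_n^q)$. A restart requires either a long step or $d(x_{n-1},x_\star)>\delta$. Both events are negligible. ∎

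Define $\bar\Psi$ from $\bar R$ as $\Psi$ was defined from $R$. Since $\bar\Psi(0,v)=v$, near the origin we have
$$\bar\Psi(m,v)=m+v+O(|m||v|^2),\qquad D_2\bar\Psi(m,v)=I+O(|m||v|).\tag{B.1}$$

**Lemma B.1.** *Put $T_n=\sum_{j=1}^nz_j$. If $T_n/n=O_*(n^{-\theta})$ for some $\theta\in(0,1/2]$, then*
$$m_n=O_*(n^{-\theta}),\qquad nm_n-T_n=O_*\Big(\sum_{j=1}^nj^{-\alpha-\theta}\Big).$$

*Proof.* Convexity gives $|m_n|^2\le n^{-1}\sum_{j\le n}|z_j|^2$, so $m_n=O_*(\gamma_n^{1/2})$. Write $z_n=\bar\Psi(m_{n-1},v)$, so that $m_n=\bar\Psi(m_{n-1},v/n)$. Outside a negligible event, (B.1) gives
$$e_n:=nm_n-(n-1)m_{n-1}-z_n=O\big(|m_{n-1}||z_n-m_{n-1}|^2\big).\tag{B.2}$$
Also, $nm_n-T_n=\sum_{j\le n}e_j$. If $m_n=O_*(n^{-\theta'})$, then $e_n=O_*(n^{-\alpha-\theta'})$, and hence $m_n=O_*(n^{-\min\{\theta,\theta'+\alpha\}})$. Finitely many repetitions, starting from $\theta'=\alpha/2$, prove both claims. ∎

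## Appendix C. Algorithmic estimates

**Lemma C.1.** *Write $z=z_{n-1}$ and $\zeta_n=G(0,\xi_n)$. The terms in (5) satisfy*
$$\begin{gathered}
\varepsilon_n=\zeta_n+O_*(\gamma_n^{1/2}),\qquad \mathbb E_{n-1}\varepsilon_n^2=S+S'[z]+O_*(\gamma_n),\\
N_n=V_2[z^2]+\gamma_nP_0[S]+O_*(\gamma_n^{3/2}).
\end{gathered}\tag{C.1}$$
*For $l\le4$, there are martingale differences $\varepsilon_n^{(l)}=O_*(\gamma_n^{(l-1)/2})$ and predictable terms $N_n^{(l)}$ such that*
$$z_n^l=(I-\gamma_nA_l)z^l+\gamma_n\big(\varepsilon_n^{(l)}+N_n^{(l)}\big),\tag{C.2}$$
*with $N_n^{(2)}=\gamma_nS+O_*(\gamma_n^{3/2})$. For a balanced pair, the following hold up to $O_*(\gamma_n^{5/2})$:*
$$\begin{aligned}
N_n&=V_3[z^3]+V_4[z^4]+\gamma_nP_1[z\otimes(S+S'[z])]+\gamma_nP_2[z^2\otimes S]+\gamma_n^2K[\kappa],\\
N_n^{(3)}&=3\gamma_n\operatorname{Sym}\big(z\otimes(S+S'[z])\big)+\gamma_n^2\kappa,\\
N_n^{(4)}&=6\gamma_n\operatorname{Sym}(z^2\otimes S).
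\end{aligned}\tag{C.3}$$

*Proof.* Put $G=G(z,\xi_n)$ and $D_n=(z_n-z)/\gamma_n$. Outside a negligible event, $z_n=\Psi(z,\gamma_nG)$ and both arguments are small. By (3),
$$D_n=G+\gamma_n\big(P_0[G^2]+P_1[z\otimes G^2]+P_2[z^2\otimes G^2]\big)+\gamma_n^2K[G^3]+O_*(\gamma_n^{5/2}).$$
Since $N_n=\mathbb E_{n-1}D_n+Az$, this proves (C.1) and the first line of (C.3). It also gives
$$\mathbb E_{n-1}D_n^2=S+S'[z]+O_*(\gamma_n),\qquad \mathbb E_{n-1}D_n^3=\kappa+O_*(\gamma_n^{1/2}).$$
Now take conditional expectations in
$$z_n^l-z^l=\sum_{i=1}^l\binom li\gamma_n^i\operatorname{Sym}(D_n^i\otimes z^{l-i}).$$
The term $i=1$ contributes $-\gamma_nA_lz^l+l\gamma_n\operatorname{Sym}(N_n\otimes z^{l-1})$. The remaining claims follow because $N_n=O_*(\gamma_n)$ in general and $N_n=O_*(\gamma_n^{3/2})$ for a balanced pair. ∎

**Lemma C.2.** *In the setting of Theorem 3.1, $\gamma_n^{-r}\mathbb Ez_n\to b_r$.*

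*Proof.* Take expectations in (C.2) and apply Lemma A.1(ii). The case $l=2$ gives $\gamma_n^{-1}\mathbb Ez_n^2\to M_2$. The case $l=1$ then gives $\gamma_n^{-1}\mathbb Ez_n\to b_1$.

For a balanced pair, it follows that $\mathbb Ez_n=o(\gamma_n)$. By (C.3), the cases $l=3,4$ give $\gamma_n^{-2}\mathbb Ez_n^l\to M_l$. Hence $\gamma_n^{-2}\mathbb EN_n\to Ab_2$, and the case $l=1$ completes the proof. ∎

*Proof of Proposition 3.2.* **Step 1: the arithmetic sum.** Iterating (5) gives
$$T_n=\sum_{j=1}^nW_{j,n}(\varepsilon_j+N_j)+O(1),$$
with uniformly bounded weights. We claim that $\sum_jW_{j,n}N_j=O_*(s_n)$. For $r=1$, this is immediate from (C.1).

For $r=2$, let $B_i$ be deterministic linear maps with $\|B_i\|\lesssim\gamma_i^a$, where $a\in\{0,1\}$. Iterating (C.2) and using Lemma A.1(i), we get
$$\sum_{i=1}^nB_iz_{i-1}^l=O(1)+\sum_{j<n}B_j'\big(\varepsilon_j^{(l)}+N_j^{(l)}\big),\qquad\|B_j'\|\lesssim\gamma_j^a,$$
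with $B_j'$ deterministic. For $(l,a)=(1,1)$, the right side is $O_*(1+s_n^{1/2}+s_n)=O_*(s_n)$.

For $(l,a)=(3,0)$, the martingale part is $O_*(s_n^{1/2})$. Up to $O_*(\gamma_j^2)$, the term $N_j^{(3)}$ is $\gamma_j$ times a fixed linear function of $z_{j-1}$. The previous case thus bounds the remaining part by $O_*(s_n)$. Finally,
$$N_j=V_3[z_{j-1}^3]+\gamma_jP_1[z_{j-1}\otimes S]+O_*(\gamma_j^2),$$
so these two cases prove the claim.

**Step 2: the manifold average.** By Step 1, Lemma B.1 applies with $\theta=\min\{1/2,r\alpha\}$. Taylor's formula for $h\circ\phi$ gives
$$Z_n=\langle u,T_n\rangle+\sum_{j\le n}\langle u,e_j\rangle+O_*(n^{1-2\theta}),$$
and $n^{1-2\theta}=o(s_n)+O(1)$. Unless $(r,\alpha)=(2,1/2)$, we have $\alpha+\theta>\min\{r\alpha,1\}$, so $\sum_{j\le n}j^{-\alpha-\theta}=o(s_n)+O(1)$. Step 1 and Lemma C.2 then prove both assertions.

**Step 3: the case $(r,\alpha)=(2,1/2)$.** Here $\sum_{j\le n}j^{-\alpha-\theta}\asymp s_n$, so the first assertion still holds. For the second, it suffices to show that $\mathbb Ee_n$ is summable.

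We have $m_{n-1}=O_*(n^{-1/2})$ and $m_{n-1}=T_n/n+O_*(n^{-1}\log n)$. Expanding (B.2) to its leading term therefore gives, for a fixed linear map $B$,
$$e_n=n^{-1}B[T_n\otimes z_n^2]+O_*(n^{-5/4}).$$
By (C.2), the tensor $y_n=\mathbb E[T_n\otimes z_n^2]$ satisfies
$$y_n=(I-\gamma_nI\otimes A_2)y_{n-1}+\gamma_n\mathbb E[T_{n-1}\otimes N_n^{(2)}]+\mathbb Ez_n^3.$$
Since $\mathbb ET_n=O(\log n)$ and $T_n=O_*(\sqrt n)$, the last two terms are $O(\gamma_n^{3/2})$. Lemma A.1(ii) gives $y_n=O(n^{-1/4})$, and so $\mathbb Ee_n=O(n^{-5/4})$. ∎

## Appendix D. Proof of Theorem 3.1

**Lemma D.1.** *For every $\alpha\in(0,1)$ and $\epsilon>0$,*
$$\varrho:=\sup_t|\mathbb P(U_n\le t)-\Phi(t/\tau_n)|\lesssim n^\epsilon(n^{-1/2}+\gamma_n).$$

*Proof.* Fix $\epsilon<\alpha/8$. It suffices to prove the bound with $n^{4\epsilon}$ in place of $n^\epsilon$. Put
$$w_j=W_{j,n}u,\qquad X_j=\langle w_j,\varepsilon_j\rangle,\qquad U_{j,n}=\sum_{i\le j}X_i,\qquad\omega_j=\langle w_j,Sw_j\rangle.$$
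Then $\omega_j\asymp|w_j|^2$ is bounded, and $\sum_j\omega_j=\tau_n^2\asymp n$. By (C.1), there are deterministic vectors $a_j$ with $|a_j|\lesssim\omega_j$ such that
$$\mathbb E_{j-1}X_j^2=\omega_j+\langle a_j,z_{j-1}\rangle+O_*(\omega_j\gamma_j).$$

**Step 1: predicting the remaining variance.** Define
$$\pi_j=\sum_{i=j+1}^nY_j^{i-1}a_i,\qquad v_j=n^{4\epsilon}+\sum_{i=j+1}^n\omega_i,\qquad \hat v_j=v_j+\langle\pi_j,z_j\rangle.$$
Since $\pi_{j-1}=a_j+(I-\gamma_jA)\pi_j$, equation (5) gives
$$\Delta_j:=\hat v_j-\hat v_{j-1}=-\omega_j-\langle a_j,z_{j-1}\rangle+\gamma_j\langle\pi_j,\varepsilon_j+N_j\rangle.$$
The numbers $\vartheta_j=\omega_j+\gamma_j|\pi_j|$ are bounded by Lemma A.1(i), and
$$X_j=O_*(\vartheta_j^{1/2}),\qquad \Delta_j=O_*(\vartheta_j),\qquad \mathbb E_{j-1}(\Delta_j+X_j^2)=O_*(\vartheta_j\gamma_j).\tag{D.1}$$

The event $\mathcal G_j=\{|\hat v_j-v_j|\le v_j/4\}$ has negligible complement, uniformly in $j\le n$. For $j\ge n/2$, this follows from $|\pi_j|\lesssim v_j$ and $z_j=O_*(\gamma_n^{1/2})$. For $j<n/2$, the vector $z_j$ is bounded and $|\pi_j|\lesssim n^\alpha$, while $v_j\asymp n$ by the first claim of Lemma A.2.

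**Step 2: deterministic sums.** The sequence $v_j$ is nonincreasing, and $v_{j-1}\le2v_j$ for large $n$. Exchanging the order of summation and using Lemma A.1(i), we obtain for $a>0$
$$\sum_j\vartheta_jv_j^{-a}\lesssim\sum_j\omega_jv_j^{-a}\lesssim\int_{v_n}^{v_0}v^{-a}\,dv.$$
Splitting at $j=n/2$ when a factor $\gamma_j$ is present gives
$$\sum_j\frac{\vartheta_j}{v_j}\lesssim\log n,\quad \sum_j\frac{\vartheta_j}{v_j^{3/2}}\lesssim n^{-2\epsilon},\quad \sum_j\frac{\vartheta_j\gamma_j}{v_j^{1/2}}\lesssim\gamma_n\sqrt n,\quad \sum_j\frac{\vartheta_j\gamma_j}{v_j}\lesssim\gamma_n\log n.\tag{D.2}$$

**Step 3: one Lindeberg step.** Fix $t$. Let $\psi(x,v)=\Phi((t-x)/\sqrt v)$ for $v>0$, and set $\psi=0$ otherwise. For $v>0$, we have $\psi_v=\psi_{xx}/2$ and
$$|\partial_x^a\partial_v^b\psi|\lesssim v^{-a/2-b}e^{-(t-x)^2/(4v)},\qquad1\le a+b\le3.$$
Consider the increment $I_j=\psi(U_{j,n},\hat v_j)-\psi(U_{j-1,n},\hat v_{j-1})$. On the predictable event $\mathcal G_{j-1}$, subtract the Taylor terms
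$$\psi_xX_j+\psi_v\Delta_j+\tfrac12\psi_{xx}X_j^2,$$
evaluated at $(U_{j-1,n},\hat v_{j-1})$. Their conditional mean is $\psi_v\,\mathbb E_{j-1}(\Delta_j+X_j^2)$.

Outside a negligible event, $|X_j|+|\Delta_j|\le n^\epsilon$, and the Taylor remainder is at most
$$Cv_j^{-3/2}\big(|X_j|^3+|X_j\Delta_j|+\Delta_j^2\big).$$
Both this bound and $\psi_v$ gain a factor $e^{-cn^{2\epsilon}}$ outside the event $\mathcal B_j=\{|U_{j-1,n}-t|\le n^\epsilon\sqrt{v_j}\}$. Hence (D.1) gives, uniformly in $t$,
$$|\mathbb EI_j|\lesssim n^\epsilon\vartheta_j\big(v_j^{-3/2}+\gamma_jv_j^{-1}\big)\mathbb P(\mathcal B_j)+n^{-2}.$$
Since $U_n-U_{j-1,n}=O_*(\sqrt{v_j})$, the definition of $\varrho$ implies
$$\mathbb P(\mathcal B_j)\le\mathbb P\big(|U_n-t|\le2n^\epsilon\sqrt{v_j}\big)+O(n^{-1})\lesssim n^\epsilon\sqrt{v_j/n}+\varrho.$$

**Step 4: summation.** By (D.2),
$$\sup_t\big|\mathbb E\psi(U_n,n^{4\epsilon})-\psi(0,\hat v_0)\big|\lesssim n^{2\epsilon}\Big(\frac{\log n}{\sqrt n}+\gamma_n\Big)+\big(n^{-\epsilon}+n^\epsilon\gamma_n\log n\big)\varrho.$$
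The expectation equals $\mathbb P(U_n+n^{2\epsilon}\mathsf Z\le t)$, where $\mathsf Z$ is an independent standard normal variable. Also, $\hat v_0=\tau_n^2+O(n^{4\epsilon})$. The event $|\mathsf Z|>n^\epsilon$ is negligible, so shifting $t$ by $\pm n^{3\epsilon}$ removes the smoothing at a cost $O(n^{3\epsilon-1/2})$. Thus
$$\varrho\le Cn^{4\epsilon}(n^{-1/2}+\gamma_n)+o(1)\varrho,$$
which proves the lemma. ∎

*Proof of Theorem 3.1.* (a) By Proposition 3.2, $|Z_n-U_n|\le n^\epsilon s_n$ outside a negligible event. Lemmas A.2 and D.1 give
$$\rho_n(h)\lesssim n^\epsilon\big(n^{-1/2}+\gamma_n+s_n/\sqrt n\big)+n^{\alpha-1}.$$
We have $s_n/\sqrt n\lesssim n^{1/2-r\alpha}+n^{-1/2}\log n$. Considering $\alpha\le1/2$ and $\alpha\ge1/2$ separately shows that $n^{-1/2}+\gamma_n\lesssim n^{1/2-r\alpha}+n^{\alpha-1}$. This proves the bound. Taking $h=\langle u,\phi^{-1}\rangle$ and applying the Cramér–Wold device gives (2).

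(b) Suppose first that $\alpha\le1/(2r)$. Then $\sqrt n/s_n$ has a finite limit. By Proposition 3.2, $Z_n/s_n$ is bounded in $L^2$, and its mean tends to $\langle u,b_r\rangle\ne0$. If $\rho_n(h)\to0$ along a subsequence, then $Z_n/s_n$ would converge in law to a centered variable along it. This contradicts uniform integrability. By the delta method, (2) fails as well.

Now let $\alpha>1/(2r)$, so that $Z_n/\sqrt n=O_*(1)$. Integrate the difference of distribution functions over $[-n^\epsilon,n^\epsilon]$, and bound the tails by moments. This gives
$$|\mathbb EZ_n|/\sqrt n+|\mathbb EZ_n^2/n-\sigma^2|\lesssim n^{2\epsilon}\rho_n(h)+n^{-1}.\tag{D.3}$$
If $\alpha\le3/(2r+2)$, then $s_n\to\infty$, and the first term has order $s_n/\sqrt n\gtrsim n^{1/2-r\alpha}$.

If $\alpha>3/(2r+2)$, then $\gamma_n+s_n/\sqrt n=o(n^{\alpha-1})$. By (C.1) and Lemma C.2, $\mathbb E\varepsilon_j^2=S+O(\gamma_j)$. Hence
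$$\mathbb EZ_n^2/n=\tau_n^2/n+O(\gamma_n+s_n/\sqrt n).$$
By Lemma A.2, the second term in (D.3) has order $n^{\alpha-1}$. Since $\epsilon$ is arbitrary, the lower bound matches (a) in both cases. ∎

## Appendix E. Proofs for Section 4.1

*Proof of Corollary 4.1.* Replace the $J$ standardized errors by independent standard normal variables, one at a time. With the other variables fixed, coverage is a quadratic inequality in the variable being replaced. Its solution set is an interval or the complement of one, so each replacement changes the coverage by at most $2\rho_n(h)$. Coverage is exact for normal variables, and Theorem 3.1(a) completes the proof. ∎

*Proof of Proposition 4.2.* For a second-order retraction, $D\bar R_x(v)$ differs by $O(|v|^2)$ from parallel transport along $t\mapsto\bar R_x(tv)$ (Guan et al., 2026, Appendix B). Indeed, the first derivative of their difference at $v=0$ is the polarized acceleration of $\bar R_x$. Since $|\eta_i|\lesssim1/i$, all products of successive transports are uniformly bounded.

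Express tangent vectors in the chart $\phi$, and put $y_j=\phi^{-1}(c_j)$. We have $t_j\asymp j$, so convexity gives $y_j=O_*(\gamma_j^{1/2})$. Applying (B.1), and (B.2) within a batch, we obtain
$$y_j=\ell_j^{-1}\sum_{i=t_j}^jz_i+O_*(\gamma_j^{3/2}),\qquad d_{j,j}=y_j-m_j+O_*(\gamma_j^{3/2}).$$
By (B.1), the $i$-th transport is $\Lambda_i=I+O_*(\gamma_i/i)$, and $m_i-m_{i-1}-\eta_i=O_*(\gamma_i^{3/2}/i^2)$. Hence, for $i>j$,
$$d_{j,i}-(y_j-m_i)=\Lambda_i\big[d_{j,i-1}-(y_j-m_{i-1})\big]+O_*(\gamma_j^{1/2}\gamma_i/i).$$
Iterating gives $d_{j,n}=y_j-m_n+O_*(\gamma_j^{3/2})$. Passing from chart coordinates to $\Gamma_n^{-1}d_{j,n}$ multiplies this vector by $I+O(|m_n|^2)$, which preserves the estimate. Since $\alpha>1/4$, Lemma B.1 gives $m_n=O_*(n^{-1/2})$.

Next, sum $Az_{i-1}=\varepsilon_i+N_i-(z_i-z_{i-1})/\gamma_i$ over the batch. Summation by parts and (C.1) yield
$$\ell_j\Gamma_n^{-1}d_{j,n}=A^{-1}\sum_{i=t_j}^j\zeta_i+O_*\Big(\gamma_j^{-1/2}+\sqrt{\ell_j\gamma_j}+\ell_j\gamma_j^{3/2}+\ell_jj^{-1/2}\Big).\tag{E.1}$$
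Put $\bar\ell_j=j^{(1+\alpha)/2}$. We have $\ell_j\lesssim\bar\ell_j$ and $2\nu\le\alpha$. The mean squared error in (E.1) is therefore $O(\bar\ell_jj^{-2\nu})=O(\bar\ell_nn^{-2\nu})$. For both batch selections, $\sum_{j\in E_n}\ell_j\asymp|E_n|\bar\ell_n$, so the normalized sum of these errors is $O(n^{-2\nu})$.

Let $\Sigma_n^\circ$ be the estimator formed from the leading terms of (E.1). It has mean $\Sigma$. It is a sum of $O(n^{1/\beta})$ independent block contributions, each with $L^2$ norm $O(n^{-1/\beta})$. Thus $\mathbb E\|\Sigma_n^\circ-\Sigma\|\lesssim n^{-1/(2\beta)}\le n^{-\nu}$. Cauchy–Schwarz gives $\mathbb E\|\Gamma_n^{-1}\tilde\Sigma_n\Gamma_n-\Sigma_n^\circ\|\lesssim n^{-\nu}$. The coverage claim follows from Theorem 3.1 and Slutsky's theorem. ∎

## Appendix F. Proof of Theorem 4.3

Choose coordinates in which $x_\star$ is spanned by the first $k$ basis vectors, and partition $\mathsf H$ accordingly. Parametrize nearby subspaces by $y\mapsto\operatorname{span}\binom Iy$, where $y\in\mathbb R^{(p-k)\times k}$.

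The negative stochastic gradient is the velocity field of the action of $e^{t\mathsf H}$. In this chart it has the classical Riccati form (Helmke and Moore, 1994)
$$\mathsf H_{21}+Ly-y\mathsf H_{12}y,\qquad Ly:=\mathsf H_{22}y-y\mathsf H_{11}.$$
Since $H_{21}=0$, its mean is exactly linear and equals $-Ay=H_{22}y-yH_{11}$.

The polar retraction adds to $\binom Iy$ the component of $\binom0v$ orthogonal to its span. In the chart, it is
$$(y,v)\mapsto y+v\big(I-(I+y^\top y)^{-1}y^\top v\big)^{-1}=y+v+v(I+y^\top y)^{-1}y^\top v+O(|v|^3).\tag{F.1}$$
This retraction is second order (Boumal, 2023, Example 9.59). Hence a retraction is second order exactly when it has the same quadratic term in $v$.

In the $y$-chart, write
$$R_{x_\star}(v)=v+Q[v^2]+O(|v|^3),\qquad \bar R_{x_\star}(z)=\chi(z)=z+\bar Q[z^2]+\bar K[z^3]+O(|z|^4).$$
Then $\mathbb EG(z,\xi)=-D\chi(z)^{-1}A\chi(z)$. Expanding gives
$$V_2=\bar QA_2-A\bar Q,\qquad P_0=Q-\bar Q,\qquad Ab_1=(QA_2-A\bar Q)[M_2].\tag{F.2}$$

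**Part (a).** Here $Q=\bar Q=0$, so the pair is balanced by (F.2). Theorem 3.1(a) applies with $r=2$.

**Part (b).** Changing coordinates by $\chi$ in (F.1) gives
$$P_1[z\otimes v^2]=vz^\top v-3\bar K[z,v,v].$$
Moreover, $\zeta=\mathsf H_{21}$ and $S'[z]=\mathbb E[\zeta\otimes Lz+Lz\otimes\zeta]$.

Let $\mu_0$ be uniform on the unit ball of $\mathbb R^3$, with coordinates $(a,w_1,w_2)$. The monomials of degree at most six have an invertible Gram matrix in $L^2(\mu_0)$. Hence there is a polynomial $g$ such that, for small $t$, the probability measure $\mu_t=(1+tg)\mu_0$ satisfies
$$\mathbb E[a^3w_1]=3t,\qquad \mathbb E[aw_1^3]=3t,\qquad \mathbb E[aw_1w_2^2]=t,$$
and shares all other monomial moments of degree at most six with $\mu_0$.

If $p-k\ge2$, embed $\mathbb R^3$ in $\mathbb R^p$ by placing $a$ in a coordinate of $x_\star$ and $w$ in two coordinates of $x_\star^\perp$. Otherwise $k\ge2$, and we exchange the roles of the two subspaces. With probability $1/2$, draw $\xi$ from $\mu_t$. With probability $1/2$, draw it from a fixed bounded law on the coordinate axes, chosen so that $H=\operatorname{diag}(2I_k,I_{p-k})$. Then $A=I$. Points on the axes have $\zeta=0$, so they do not contribute to $S$, $S'$ or $\kappa$.

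For a draw from $\mu_t$, we have $\zeta=a(w_1e_1+w_2e_2)$, where $e_1,e_2$ are matrix units in a common row or column. On their span $\mathcal W$, we have $vz^\top v=\langle v,z\rangle v$. The map $L$ preserves $\mathcal W$ and acts there as $\pm(ww^\top-a^2I)$, with the sign fixed by the embedding.

The quantities $H$, $S$ and $\kappa$ do not depend on $t$, and $M_2$ is a positive multiple of the projection onto $\mathcal W$. The prescribed moments give $\mathbb E_{\mu_t}[aw_j(ww^\top-a^2I)]=tL_j$, where
$$L_1=\begin{pmatrix}0&0\\0&-2\end{pmatrix},\qquad L_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Consequently, for a constant $c_0\ne0$,
$$\Theta=c_0t\sum_{i,j=1}^2e_i\otimes(e_j\otimes L_je_i+L_je_i\otimes e_j).$$
The cubic form of $\Theta$ is proportional to $\sum_jv_j\langle L_jv,v\rangle=-2v_1v_2^2+2v_1v_2^2=0$. Thus $\operatorname{Sym}\Theta=0$. It follows that $\bar K[\Theta]=0$ and that only the term $P_1[\Theta]$ in (4) depends on $t$. Therefore
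$$b_2(t)-b_2(0)=c_0t\sum_{j=1}^2\big(L_je_j+(\operatorname{tr}L_j)e_j\big)=-c_0t\,e_1.$$

Fix a small $t$ with $b_2(t)\neq0$, and mix the law of $\xi$ with a small proportion of $\mathcal N(0,H)$. This preserves $H$ and makes $S$ positive definite. Formula (4) is continuous in the moments, so $b_2$ remains nonzero. Theorem 3.1(b) applies with $u=b_2$.

**Part (c).** Take $x_\star$ to be a point where $(Q,\bar Q)\ne(0,0)$. Suppose that $b_1=0$ for every admissible law with leading subspace $x_\star$.

For a given $H$, bounded centered noise in the off-diagonal blocks can produce any $S\succ0$. Adding a multiple of the identity makes $\mathsf H$ positive semidefinite without changing the gradient. By (F.2) and linearity in $S$, we get $QA_2=A\bar Q$ on symmetric tensors, for every attainable $A$. The choice $A=I$ gives $\bar Q=2Q$.

Now let $H$ be diagonal. Each matrix unit $e$ is an eigenvector of $A$, with an eigenvalue of the form $a_e=\lambda_j-\lambda_i$, $j\le k<i$. For any three matrix units,
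$$(a_e+a_{e'}-2a_{e''})\,\langle Q[e,e'],e''\rangle=0.$$
For generic eigenvalues, the first factor vanishes only when $e=e'=e''$. Hence $Q[e,e']=0$ for $e\neq e'$, and $Q[e,e]=q_ee$ for some scalars $q_e$. The same conclusion holds for every choice of orthonormal bases of $x_\star$ and $x_\star^\perp$.

Since $p\ge3$, each $e$ shares a row or column with another unit $e'$. After a rotation of one basis, $(e\pm e')/\sqrt2$ are distinct matrix units. Therefore
$$0=Q[e+e',e-e']=q_ee-q_{e'}e'.$$
This forces $Q=\bar Q=0$, a contradiction. So some admissible law has $b_1\ne0$, and Theorem 3.1(b) applies with $r=1$ and $u=b_1$.

**Part (d).** Let $\theta_n$ be the signed angle from $x_\star$ to $x_n$. Then $z_n=\frac12\sin2\theta_n$ and $F'(\theta_n)=Az_n$, where $A=\lambda_1-\lambda_2$. Outside a negligible event,
$$Az_{n-1}=\varepsilon_n'-(\theta_n-\theta_{n-1})/\gamma_n,$$
with martingale differences $\varepsilon_n'=\zeta_n+O_*(\gamma_n^{1/2})$. Summation by parts gives
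$$T_n=A^{-1}\sum_{j\le n}\zeta_j+O_*\big(n^{\alpha/2}+n^{(1-\alpha)/2}\big).$$
Lemma B.1 with exponent $1/2$ shows that $(nm_n-T_n)/\sqrt n\to0$ in $L^2$. The central limit theorem for the independent variables $\zeta_j$ now proves (2). ∎
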